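# Total Generalized Variation via Taylor's Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the minimum representation of total generalized variation, for every order and for locally integrable functions on an arbitrary domain. The analytic properties established by Bredies, Kunisch, and Pock follow from it. The proof consists of one application of the Hahn–Banach theorem and one Taylor expansion. It uses neither the theory of fields of bounded deformation nor a Korn-type inequality. The perimeter formula is obtained for every order and every measurable set. On bounded Lipschitz domains, the same estimate shows that bounded generalized variation is equivalent to bounded variation.

**Key words.** total generalized variation, bounded variation, symmetric tensor fields, Taylor's formula

**AMS subject classifications.** 26B30, 49N15, 68U10

## 1. Introduction

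Variational methods in imaging recover a function by minimizing the sum of a data term and a regularizer. The total variation TV preserves edges but tends to turn slopes into staircases. As a remedy, Bredies, Kunisch, and Pock [BKP] introduced the total generalized variation

$$
\mathrm{TGV}^k_\alpha(u)=\sup\Big\{\int_\Omega u\,\operatorname{div}^k v\,dx \;\Big|\; v\in\mathcal C^k_c(\Omega,\mathrm{Sym}^k),\ \|\operatorname{div}^l v\|_\infty\le\alpha_l,\ 0\le l<k\Big\}. \tag{1.1}
$$

Here and throughout, $\Omega\subset\mathbb R^d$ is a domain, $k\ge1$, $\alpha_0,\dots,\alpha_{k-1}>0$, and $u\in L^1_{\rm loc}(\Omega)$. The space $\mathrm{BGV}^k_\alpha(\Omega)$ consists of those $u$ for which the norm $\|u\|_1+\mathrm{TGV}^k_\alpha(u)$ is finite.

The way in which this functional balances derivatives of different orders is expressed by the minimum representation

$$
\mathrm{TGV}^k_\alpha(u)=\min_{\substack{w_l\in L^1_{\rm loc}(\Omega,\mathrm{Sym}^l)\\ w_0=u,\ w_k=0}}\ \sum_{l=1}^k\alpha_{k-l}\|\mathcal Ew_{l-1}-w_l\|_{\mathcal M}, \tag{1.2}
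$$

where $\mathcal E$ is the symmetrized derivative and $\|\cdot\|_{\mathcal M}$ is the Radon norm.

No statement in [BKP] is labeled a theorem. We take its main result to be the description of $\mathrm{TGV}^k_\alpha$ in its section 3, namely the representation, which is derived informally there, together with the structural properties. We prove these statements without using any result of [BKP]. Its numerical part is not considered.

| Statement in [BKP] | Proved here in | Setting |
|---|---|---|
| Representations (3.5), (3.6) | Proposition 3.2, Theorem 3.5 | any domain, with Radon norms |
| The same, with fields smooth up to the boundary | Proposition A.1 | bounded Lipschitz domain, $u\in\mathcal C^k(\overline\Omega)$ |
| Basic properties (Propositions 3.3, 3.5) | Proposition 3.3 | any domain |
| Perimeter formula for $k=2$ and $\mathcal C^{1,1}$ sets (Proposition 3.11) | Proposition 3.6 | any $k$, any measurable set |
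| Piecewise polynomials (Proposition 3.6, Example 3.12) | Proposition 3.7, Example 3.8 | as in [BKP] |

Rigorous versions of (1.2), and the identity $\mathrm{BGV}^k_\alpha=\mathrm{BV}$ on bounded Lipschitz domains, are due to Bredies and Valkonen [BVa] for $k=2$ and to Bredies and Holler [BH1] for general $k$. See also the survey [BH2] and, for a recent use, [KHBPE]. The proofs known to us have three stages. Fenchel–Rockafellar duality under the Attouch–Brezis condition produces distributions $w_l$. A regularity theorem then shows that a distribution whose symmetrized derivative is a measure is a function; see [TS] for vector fields and [B] for tensor fields. Finally, the comparison with BV uses the finite dimensionality of $\ker\mathcal E$, a Sobolev–Korn inequality, and a compactness argument.

We avoid the last two stages by never recovering $w_l$ from $\mathcal Ew_l$ alone. Instead, we regard $w_0(x),\dots,w_{k-1}(x)$ together as the coefficients of a Taylor polynomial for $u(x+y)$. The remainder involves only the measures penalized in (1.2). Since the coefficients of a polynomial are bounded by its $L^1$ norm on a ball, all the $w_l$ are dominated by one explicit integrable function. This estimate also replaces the test fields which [BKP] constructs from signed distance functions. The first stage reduces to extending one linear functional.

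The tools are classical. The Hahn–Banach argument is the usual one for the dual of a Sobolev space [AF, Chapter 3]. Averaging Taylor's formula over a ball goes back to Sobolev; see [DS], and [Sm] for related representation formulas. Differentiating symmetric tensor fields along lines is basic in tensor tomography [Sh], and first-order Taylor residuals are used in the nonlocal model of [RBP]. For $k=2$, the splitting off of the singular part of $Du$ used in Proposition 3.6 appears in [PV, section 2]. Our contribution is the use of the Taylor identity (3.3) in place of the theory of bounded deformation.

Section 2 fixes notation, and section 3 contains the proof and its consequences. Appendix A treats smooth auxiliary fields and is not needed elsewhere.

## 2. Symmetric tensor fields

Let $\mathrm{Sym}^l$ be the space of symmetric $l$-linear forms on $\mathbb R^d$, with $\mathrm{Sym}^0=\mathbb R$. It carries the Frobenius scalar product, which does not depend on the choice of orthonormal basis. For $\xi\in\mathrm{Sym}^l$ we write

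$$\xi[y]=\xi(y,\dots,y).$$

This homogeneous polynomial determines $\xi$, since its $l$th derivative is $l!\,\xi$. It satisfies $|\xi[y]|\le|\xi||y|^l$.

For a $\mathrm{Sym}^l$-valued distribution $w$ on $\Omega$, let $\mathcal Ew=\operatorname{sym}(\nabla\otimes w)$, where $\operatorname{sym}$ averages over all permutations of the arguments. For scalar $u$ we have $\mathcal E^lu=\nabla^lu$, and we also write $Du=\mathcal Eu$. For a test field $v$ with values in $\mathrm{Sym}^{l+1}$, let $\operatorname{div}v=\sum_i\partial_iv(e_i,\cdot,\dots,\cdot)$. Symmetrization changes neither the scalar product with a symmetric tensor nor the value at $(y,\dots,y)$. Hence

$$\langle\mathcal Ew,v\rangle=-\langle w,\operatorname{div}v\rangle, \tag{2.1}$$

$$(\mathcal Ew)[y]=y\cdot\nabla\big(w[y]\big)\qquad\text{for each fixed }y\in\mathbb R^d. \tag{2.2}$$

The Radon norm of a distribution $\mu$ is

$$\|\mu\|_{\mathcal M}=\sup\{\langle\mu,v\rangle\mid v\in\mathcal C_c^\infty(\Omega,\mathrm{Sym}^l),\ \|v\|_\infty\le1\}\in[0,\infty].$$

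By the Riesz representation theorem, it is finite exactly when $\mu$ is a finite measure, and it then equals $|\mu|(\Omega)$. These measures form the dual of $\mathcal C_0(\Omega,\mathrm{Sym}^l)$. In this notation $\mathrm{TV}(u)=\|Du\|_{\mathcal M}$ and $\operatorname{Per}(A,\Omega)=\mathrm{TV}(\chi_A)$.

## 3. The seminorm and its minimum representation

### 3.1. Basic properties

We first allow the auxiliary fields in (1.2) to be distributions.

**Definition 3.1.** A *chain over $u$* is a tuple $w=(w_0,\dots,w_k)$ of distributions on $\Omega$, with $w_l$ taking values in $\mathrm{Sym}^l$, such that $w_0=u$ and $w_k=0$. Its *residuals* and its *cost* are

$$\mu_l=\mathcal Ew_{l-1}-w_l\quad(1\le l\le k),\qquad J_\alpha(w)=\sum_{l=1}^k\alpha_{k-l}\|\mu_l\|_{\mathcal M}.$$

**Proposition 3.2.** *The residuals of the chains over $u$ are exactly the solutions of*

$$\nabla^ku=\sum_{l=1}^k\mathcal E^{k-l}\mu_l. \tag{3.1}$$

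*Moreover, $\mathrm{TGV}^k_\alpha(u)$ is the minimum of $J_\alpha$ over all chains over $u$.*

*Proof.* For given $\mu_1,\dots,\mu_k$, the recursion $w_0=u$, $w_l=\mathcal Ew_{l-1}-\mu_l$ ends with $w_k=\nabla^ku-\sum_l\mathcal E^{k-l}\mu_l$. This proves the first claim.

Equip $V=\mathcal C^k_c(\Omega,\mathrm{Sym}^k)$ with the norm $\max_{0\le l<k}\|\operatorname{div}^lv\|_\infty/\alpha_l$. By (1.1), $\mathrm{TGV}^k_\alpha(u)$ is the possibly infinite norm of the functional $\Lambda_u(v)=\int_\Omega u\operatorname{div}^kv\,dx$. The map $v\mapsto\big((-1)^l\operatorname{div}^{k-l}v\big)_{l=1}^k$ embeds $V$ isometrically in

$$X=\prod_{l=1}^k\mathcal C_0(\Omega,\mathrm{Sym}^l),\qquad\|\psi\|_X=\max_l\|\psi_l\|_\infty/\alpha_{k-l}.$$

The dual $X^*$ consists of the tuples $(\mu_l)$ of finite measures, with norm $\sum_l\alpha_{k-l}\|\mu_l\|_{\mathcal M}$. By (2.1) and mollification of $v$, such a tuple solves (3.1) if and only if

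$$\Lambda_u(v)=\sum_{l=1}^k(-1)^l\langle\mu_l,\operatorname{div}^{k-l}v\rangle\qquad\text{for all }v\in V,$$

that is, if and only if it extends $\Lambda_u$. No extension has smaller norm than $\Lambda_u$. If $\Lambda_u$ is bounded, the Hahn–Banach theorem provides an extension with equal norm. Otherwise every chain has infinite cost. ∎

In particular, the chain $(u,0,\dots,0)$ gives

$$\mathrm{TGV}^k_\alpha(u)\le\alpha_{k-1}\mathrm{TV}(u). \tag{3.2}$$

**Proposition 3.3.**

1. *$\mathrm{BGV}^k_\alpha(\Omega)$ is a Banach space on which $\mathrm{TGV}^k_\alpha$ is a seminorm.*
2. *$\mathrm{TGV}^k_\alpha$ vanishes exactly on the polynomials of degree less than $k$.*
3. *Any two positive weights $\alpha,\tilde\alpha$ give equivalent seminorms.*
4. *Let $R=rO$ with $r>0$ and $O$ orthogonal, and let $\tilde u=u\circ R$ on $R^{-1}\Omega$. Then*
$$\mathrm{TGV}^k_\alpha(\tilde u)=r^{-d}\,\mathrm{TGV}^k_{\tilde\alpha}(u),\qquad\tilde\alpha_l=r^{k-l}\alpha_l.$$
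*In particular, $u\in\mathrm{BGV}^k_\alpha(\Omega)$ implies $\tilde u\in\mathrm{BGV}^k_\alpha(R^{-1}\Omega)$.*

*Proof.* 1. The linear map $u\mapsto(u,\Lambda_u)$ identifies $\mathrm{BGV}^k_\alpha(\Omega)$ isometrically with a subspace of the Banach space $L^1(\Omega)\times V^*$, taken with the sum norm. This subspace is closed, since it is defined by the continuous linear conditions $\Lambda(v)=\int_\Omega u\operatorname{div}^kv\,dx$, $v\in V$. The functional $\mathrm{TGV}^k_\alpha$ is the norm of the second component.

2. By Proposition 3.2, $\mathrm{TGV}^k_\alpha(u)=0$ if and only if $\nabla^ku=0$. On a connected open set, this characterizes the polynomials of degree less than $k$.

3. We have $J_{\tilde\alpha}\le\max_l(\tilde\alpha_l/\alpha_l)\,J_\alpha$, and likewise with the weights exchanged.

4. For a $\mathrm{Sym}^l$-valued distribution $T$, define $\tilde T[y]=T[Ry]\circ R$. This operation commutes with $\mathcal E$ by (2.2), so it maps the chains over $u$ bijectively onto those over $\tilde u$. Since $\|\tilde T\|_{\mathcal M}=r^{l-d}\|T\|_{\mathcal M}$, we get $J_\alpha(\tilde w)=r^{-d}J_{\tilde\alpha}(w)$. The last assertion follows from statement 3. ∎

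### 3.2. Integrability of the auxiliary fields

The next lemma is the main step. The ball $B$ in it need not contain the origin.

**Lemma 3.4.** *Let $w$ be a chain over $u$ of finite cost, and put $\lambda=\sum_{l=1}^k|\mu_l|$. Let $U$ be an open set and $B$ an open ball such that $U+tB\subset\Omega$ for $0\le t\le1$ and $u\in L^1(U+B)$. Then each $w_l$ is an integrable function on $U$, and*

$$\|w_l\|_{L^1(U)}\le C\big(\|u\|_{L^1(U+B)}+\lambda(\Omega)\big),$$

*where $C$ depends only on $d$, $k$, and $B$.*

*Proof.* Fix a scalar function $\varphi\in\mathcal C_c^\infty(U)$. For a tensor-valued distribution $T$, define componentwise $T^\varphi(a)=\langle T,\varphi(\cdot-a)\rangle$. This function is smooth on the open set $\{a\mid a+\operatorname{supp}\varphi\subset\Omega\}$, which contains the segment $[0,y]$ for each $y\in B$. The operation $T\mapsto T^\varphi$ commutes with derivatives. Thus (2.2), the product rule, and $w_k=0$ give

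$$
\frac{d}{dt}\sum_{l=0}^{k-1}\frac{(1-t)^l}{l!}\,w_l^\varphi(ty)[y]
=\sum_{l=1}^k\frac{(1-t)^{l-1}}{(l-1)!}\,(\mathcal Ew_{l-1}-w_l)^\varphi(ty)[y].
$$

Integrating over $0\le t\le1$, we obtain the Taylor identity

$$
\sum_{l=0}^{k-1}\frac{\langle w_l,\varphi\rangle[y]}{l!}
=u^\varphi(y)-\sum_{l=1}^k\int_0^1\frac{(1-t)^{l-1}}{(l-1)!}\,\mu_l^\varphi(ty)[y]\,dt,\qquad y\in B. \tag{3.3}
$$

The left-hand side is a polynomial in $y$ of degree less than $k$, and it determines the tensors $\langle w_l,\varphi\rangle$. By equivalence of norms in finite dimensions, these tensors are bounded by a constant times its $L^1(B)$ norm. Therefore

$$
|\langle w_l,\varphi\rangle|\le C\int_B\Big(\int_U|\varphi(x)||u(x+y)|\,dx+\int_0^1\!\!\int_\Omega|\varphi(z-ty)|\,d\lambda(z)\,dt\Big)dy .
$$

In the second term, change the variable $y$ to $x=z-ty$. By Tonelli's theorem,

$$
|\langle w_l,\varphi\rangle|\le C\int_U|\varphi|\,h\,dx,\qquad
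h(x)=\int_B|u(x+y)|\,dy+\int_0^1\frac{\lambda(x+tB)}{t^d}\,dt. \tag{3.4}
$$

Since $\int_U\lambda(x+tB)\,dx\le t^d|B|\,\lambda(\Omega)$, we have

$$\int_Uh\,dx\le|B|\big(\|u\|_{L^1(U+B)}+\lambda(\Omega)\big).$$

By (3.4), each component of $w_l$ extends to a bounded functional on $L^1(U,h\,dx)$. It therefore has the form $gh$ with $|g|\le C$, which proves the lemma. ∎

If $\Omega$ is a bounded Lipschitz domain, there are finitely many open sets $O_j$ covering $\overline\Omega$ and open balls $B_j$ such that

$$(O_j\cap\Omega)+tB_j\subset\Omega\qquad\text{for }0\le t\le1. \tag{3.5}$$

Indeed, near a boundary point $\Omega$ is the epigraph of a Lipschitz function, and one takes a small ball near the origin inside the corresponding upward cone. Near an interior point, a small ball centered at the origin will do. Finitely many of these neighborhoods cover $\overline\Omega$.

**Theorem 3.5.** *For every domain $\Omega$ and every $u\in L^1_{\rm loc}(\Omega)$, each chain over $u$ of finite cost consists of locally integrable functions, and (1.2) holds.*

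*If $\Omega$ is a bounded Lipschitz domain and $u\in L^1(\Omega)$, each such chain has bounded deformation, that is, $w_l\in L^1(\Omega,\mathrm{Sym}^l)$ and $\|\mathcal Ew_l\|_{\mathcal M}<\infty$. In this case*

$$\mathrm{TV}(u)\le C\big(\|u\|_1+\mathrm{TGV}^k_\alpha(u)\big) \tag{3.6}$$

*with $C=C(\Omega,k,\alpha)$, and $\mathrm{BGV}^k_\alpha(\Omega)=\mathrm{BV}(\Omega)$ with equivalent norms.*

*Proof.* Apply Lemma 3.4 with a small ball $U$ around any given point and a ball $B$ centered at the origin such that $U+B\subset\subset\Omega$. This gives local integrability, and (1.2) follows from Proposition 3.2.

In the Lipschitz case, apply the lemma to each pair $(O_j\cap\Omega,B_j)$ and sum. This gives $\|w_l\|_1\le C(\|u\|_1+J_\alpha(w))$. Hence each $\mathcal Ew_{l-1}=w_l+\mu_l$ is a finite measure obeying a bound of the same form. For $l=1$ and a minimizing chain, this is (3.6). The reverse comparison is (3.2). ∎

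### 3.3. Functions with jumps

The formulas for discontinuous functions can now be read off from (1.2).

**Proposition 3.6.** *If $\mathrm{TGV}^k_\alpha(u)<\infty$, then $Du$ is a locally finite measure, and its singular part with respect to Lebesgue measure satisfies*

$$\alpha_{k-1}|D^su|(\Omega)\le\mathrm{TGV}^k_\alpha(u). \tag{3.7}$$

*For every measurable $A\subset\Omega$,*

$$\mathrm{TGV}^k_\alpha(\chi_A)=\alpha_{k-1}\operatorname{Per}(A,\Omega).$$

*Proof.* For a minimizing chain, $Du=w_1+\mu_1$ with $w_1\in L^1_{\rm loc}$. Thus $Du$ and $\mu_1$ have the same singular part, which gives (3.7).

If $\mathrm{TGV}^k_\alpha(\chi_A)=\infty$, the perimeter is infinite by (3.2). Otherwise $D\chi_A$ is a locally finite measure, and by (3.2) and (3.7) it suffices to know that it is singular. If $\partial A$ is a Lebesgue null set, as it is for the $\mathcal C^{1,1}$ sets of [BKP], this holds because $D\chi_A$ is supported in $\partial A$.

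For the extension to arbitrary $A$ we use De Giorgi's theorem [AFP, Theorem 3.59]: if $D\chi_A$ is a locally finite measure, it is concentrated on a countably $(d-1)$-rectifiable set. Such a set is Lebesgue null. ∎

**Proposition 3.7.** *Let $u=\sum_{i=1}^n\chi_{\Omega_i}q_i$, where the $\Omega_i\subset\Omega$ are disjoint Lipschitz domains with outer normals $\nu_i$, and the $q_i$ are polynomials of degree less than $k$. Put $\Omega_0=\Omega\setminus\bigcup_{i=1}^n\overline{\Omega_i}$, $q_0=0$, and $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j\cap\Omega$. Then*

$$
\mathrm{TGV}^k_\alpha(u)\le\sum_{0\le j<i\le n}\int_{\Gamma_{ij}}\sum_{l=1}^k\alpha_{k-l}\,\big|\operatorname{sym}\big(\nabla^{l-1}(q_i-q_j)\otimes\nu_i\big)\big|\,d\mathcal H^{d-1}.
$$

This is [BKP, (3.4)], where each pair is counted twice and the sum is halved.

*Proof.* Take $w_l=\sum_i\chi_{\Omega_i}\nabla^lq_i$. By the Gauss–Green formula, the residuals are

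$$\mu_l=-\sum_{i=1}^n\operatorname{sym}(\nabla^{l-1}q_i\otimes\nu_i)\,\mathcal H^{d-1}|_{\partial\Omega_i\cap\Omega}.$$

At $\mathcal H^{d-1}$-almost every point $x$ of these boundaries, each $\Omega_i$ with $i\ge1$ and $x\in\partial\Omega_i$ has a tangent half-space. By disjointness there are at most two such indices. If there are two, $i>j$, then $x\in\Gamma_{ij}$ and $\nu_j(x)=-\nu_i(x)$. If there is only one, then $\Omega_0$ coincides near $x$ with the exterior of $\Omega_i$, so $x\in\Gamma_{ij}$ with $j=0$. In both cases the density of $\mu_l$ at $x$ is $-\operatorname{sym}(\nabla^{l-1}(q_i-q_j)\otimes\nu_i)$. Now apply Proposition 3.2. ∎

**Example 3.8.** Let $\Omega=\,]0,L[$ and $0<c<L$. Let $u=p_1$ on $]0,c[$ and $u=p_2$ on $]c,L[$, where $p_i(x)=a_ix+b_i$. Then

$$\mathrm{TGV}^2_\alpha(u)=\alpha_1|p_2(c)-p_1(c)|+m\,|a_2-a_1|,\qquad m=\min\{\alpha_0,\ \alpha_1c,\ \alpha_1(L-c)\}.$$

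In particular, $m=\alpha_0$ when $\alpha_0/\alpha_1\le c\le L-\alpha_0/\alpha_1$.

To see this, note that the cost of the chain $(u,w,0)$ with $w\in L^1_{\rm loc}$ is $\alpha_1|p_2(c)-p_1(c)|$ plus

$$\alpha_1\int_0^c|a_1-w|\,dx+\alpha_0\|Dw\|_{\mathcal M}+\alpha_1\int_c^L|a_2-w|\,dx. \tag{3.8}$$

For almost all $x<c<y$ we have

$$|a_2-a_1|\le|a_1-w(x)|+\|Dw\|_{\mathcal M}+|a_2-w(y)|.$$

Averaging over $x$ and $y$ and multiplying by $m$ shows that (3.8) is at least $m|a_2-a_1|$. This value is attained by one of the choices $w=a_1\chi_{]0,c[}+a_2\chi_{]c,L[}$, $w\equiv a_2$, and $w\equiv a_1$.

## 4. Conclusions

Total generalized variation is the norm of a linear functional, and the minimizers in (1.2) correspond to its norm-preserving extensions. The Taylor identity (3.3) shows that these minimizers are functions. The perimeter formula follows, as does the equivalence with BV on bounded Lipschitz domains. The argument depends on the chain starting at a given function $u$. It does not prove the Sobolev–Korn inequality for a single tensor field, but shows that these results do not require it.

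## Appendix A. Smooth auxiliary fields

The informal identities [BKP, (3.5), (3.6)] are written for smooth $u$ as infima over fields that are differentiable up to the boundary. On bounded Lipschitz domains, this form follows from Theorem 3.5 by the standard one-sided mollification.

**Proposition A.1.** *Let $\Omega$ be a bounded Lipschitz domain and $u\in W^{1,1}(\Omega)$. Then*

$$
\mathrm{TGV}^k_\alpha(u)=\inf_{\substack{u_l\in\mathcal C^\infty(\overline\Omega,\mathrm{Sym}^l),\ 1\le l<k\\u_0=u,\ u_k=0}}\ \sum_{l=1}^k\alpha_{k-l}\|\mathcal Eu_{l-1}-u_l\|_1,
$$

*and the same holds with $u_l\in\mathcal C^{k-l}(\overline\Omega,\mathrm{Sym}^l)$. If $u\in\mathcal C^k(\overline\Omega)$, this value is also the infimum of $\sum_l\alpha_{k-l}\|\mu_l\|_1$ over the solutions $\mu_l\in\mathcal C^{k-l}(\overline\Omega,\mathrm{Sym}^l)$ of (3.1).*

*Proof.* Each infimum is at least $\mathrm{TGV}^k_\alpha(u)$ by Proposition 3.2.

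For the converse, take $O_j$ and $B_j$ as in (3.5). Choose nonnegative $\zeta_j\in\mathcal C_c^\infty(O_j)$ with $\sum_j\zeta_j=1$ on $\overline\Omega$, and probability densities $\rho_j\in\mathcal C_c^\infty(B_j)$. For a finite measure $T$ on $\Omega$ and $0<\varepsilon\le1$, set

$$T_{j,\varepsilon}(x)=\varepsilon^{-d}\int_\Omega\rho_j\Big(\frac{z-x}{\varepsilon}\Big)\,dT(z),\qquad S_\varepsilon T=\sum_j\zeta_jT_{j,\varepsilon}.$$

These functions are smooth on $\mathbb R^d$. If $T\in L^1(\Omega)$, they converge to $T$ in $L^1(\Omega)$ as $\varepsilon\to0$. Since the $\zeta_j$ are Lipschitz,

$$\|S_\varepsilon T\|_1\le\int_\Omega\sum_j\int_{B_j}\zeta_j(z-\varepsilon y)\rho_j(y)\,dy\,d|T|(z)\le(1+C\varepsilon)\|T\|_{\mathcal M}. \tag{A.1}$$

Suppose that $T\in L^1(\Omega)$ and that $\mathcal ET$ is a finite measure. By (3.5), $\mathcal E(T_{j,\varepsilon})=(\mathcal ET)_{j,\varepsilon}$ on $O_j\cap\Omega$. As $\sum_j\nabla\zeta_j=0$ in $\Omega$, it follows that

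$$\mathcal ES_\varepsilon T-S_\varepsilon\mathcal ET=\sum_j\operatorname{sym}\big(\nabla\zeta_j\otimes(T_{j,\varepsilon}-T)\big)\to0\quad\text{in }L^1(\Omega). \tag{A.2}$$

Let $w$ be a minimizing chain with residuals $\mu_l$. It has finite cost by (3.2), and hence bounded deformation by Theorem 3.5. Put $u_0=u$ and $u_l=S_\varepsilon w_l$ for $1\le l\le k$. Then

$$\mathcal Eu_{l-1}-u_l-S_\varepsilon\mu_l\to0\quad\text{in }L^1(\Omega).$$

For $l\ge2$ this is (A.2), and for $l=1$ it is the convergence $S_\varepsilon\nabla u\to\nabla u$. By (A.1), the cost of $(u_0,\dots,u_k)$ is at most $\mathrm{TGV}^k_\alpha(u)+o(1)$. If $u\in\mathcal C^k(\overline\Omega)$, the residuals of this chain solve (3.1) and have the required regularity. ∎
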